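# POINT IDENTIFICATION WITHOUT EXPLORATION IN ASYMPTOTICALLY AFFINE DIFFUSION WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic controller records one action per state, and its logs are usually taken to say nothing about the alternatives. We show that they can determine the effect of an action at every state, including states where it is never chosen. We study latent diffusions of dimension $d\ge2$ with constant nondegenerate noise. Each action $U$ is held for one period, and only the two endpoint states are seen, through an unknown lossless map. The drift is an unaliased linear term plus a bounded smooth nonlinearity, and the starting state $Z$ has a positive density. Under every controller, the data determine the state up to an affine map. Among drifts that approach an affine function exponentially fast at infinity, they also determine the entire drift under almost every action whose starting states contain a curve of affine dimension at least $d-1$. When these sets of starting states are connected by curves, all such models are identified exactly when $\operatorname{rank}\operatorname{Cov}(Z\mid U)\ge d-1$ almost surely. The action residual covariance $\operatorname{Cov}(U\mid Z)$ may be zero. In particular, almost every tanh controller with one hidden layer of at least $d$ units and fewer than $d$ outputs needs no exploration. With observed states, bounded actions, known noise, known dynamics outside a ball, and smoothness and nondegeneracy conditions, maximum likelihood recovers the drift at rate $n^{-1/2+\varepsilon}$.

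## 1 INTRODUCTION

A planner asks its world model about actions that the recording controller did not take. When that controller is a function of the state, none of these queries appears in the data. The usual remedy is to inject random actions, which can be costly and cannot be done after the logs are collected.

For linear Gaussian latent systems, Zhang et al. (2026) identify states and dynamics from a spectral gap and a nonsingular residual covariance $\operatorname{Cov}(U\mid Z)$. Anonymous (2027), the starting point of this paper, treats a residual of rank $r$ in $p$ action dimensions. The compatible models then form an affine fiber, and removing it takes $p-r$ probe directions. For nonlinear dynamics the outlook seems worse, since a transition map can be changed freely off the graph of the controller.

We show that this outlook changes when the world keeps moving between decisions. While an action is held, process noise carries the state away from where the action was chosen. Those excursions are unrecorded, but they shape the law of the next observation. Each state at which an action is chosen acts like a source in tomography, from which the drift under that action is measured along all rays. What matters is therefore how the *state varies given the action*.

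We prove three results.

1. **Recovering the state.** For constant nondegenerate noise and a drift that is linear plus bounded, the state is identified up to an affine map. No spectral gap, stationarity or action coverage is needed (Theorem 1).
2. **Identifying action effects at every state.** For asymptotically affine drifts, one curve of starting states with affine dimension at least $d-1$ determines the drift on all of $\mathbb R^d$. The curve can be arbitrarily short, and the threshold $d-1$ is sharp (Theorems 2 and 3).
3. **Counting probes and estimating effects.** In that class, $\max\{0,p-r-d+1\}$ probe directions suffice for generic tanh controllers of width at least $d$ (Corollary 4). With observed states and the further conditions of Theorem 5, recovery is Hölder stable and has a nearly parametric rate.

## 2 Related Work and Motivation

### 2.1 Related Work

**State and action-effect identification.** Loss of identifiability under feedback is classical (Gustavsson et al., 1977). For linear plants, recording extra outputs during a hold can restore it (Sun & Sano, 2009). We also exploit the hold, but use no intermediate observations and no parametric model. Our state recovery argument is an asymptotic version of the exponential family argument of Khemakhem et al. (2020). Wang et al. (2026) identify latent diffusions from shifts in the noise covariance, whereas we have one noise regime.

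**Inverse problems for diffusions.** Albeverio et al. (1989) and Albeverio & Marinelli (2004) recover gradient drifts from X-ray transforms, using arbitrarily short times and all starting points outside a domain. We borrow their passage from a gradient drift to a scalar potential. Nickl (2024) proves uniqueness and stability at one fixed lag for reversible reflected diffusions, using the full transition operator. Theorem 2 allows nonreversible drifts, one fixed lag and starting points on a single curve. We know of no earlier uniqueness theorem with these data.

**Tomography and stability.** Our ray limit is analogous to the high-velocity method of Enss & Weder (1995). Inversion from sources on a curve goes back to Tuy (1983), and Denisjuk (2006) treats vector fields. Those formulas use curves that meet the planes through the support. Ilmavirta & Mönkkönen (2021) treat lines through an open set on which the field is closed. We combine Tuy's Fourier identity with analytic continuation of the kind used in interior tomography (Kudo et al., 2008). The stability proof uses an elimination from problems with internal data (Bal & Uhlmann, 2013), followed by linearization and interpolation in the spirit of Stefanov & Uhlmann (2009).

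### 2.2 From Transition Maps to Held Actions

Suppose $Z^+=f(Z,U)+\Xi$ and $U=\pi(Z)$. Adding $D(z)(u-\pi(z))$ to $f$ leaves the data unchanged, even when $D$ has compact support. Knowing the dynamics at infinity does not help in that model.

A held action behaves differently. Over a short hold $\tau$, a diffusion with drift $b$ and noise covariance $Q$ has endpoint covariance
$$\tau Q+\tfrac12\tau^2(JQ+QJ^\top)+O(\tau^3),$$
where $J=\partial_zb(z,u)$ is the derivative at *fixed action*. The transition law thus contains information about the drift off the controller's graph. This expansion is only motivation, and our identification theorems hold at a fixed lag.

## 3 Setting and identification target

Let $d\ge2$, let actions lie in $\mathbb R^p$, and take the hold as the unit of time. A transition is
$$dZ_t=b(Z_t,U)\,dt+Q^{1/2}dW_t,\qquad b(z,u)=Az+\beta(z,u),\qquad Z=Z_0,\quad Z^+=Z_1. \tag{1}$$
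A *model* satisfies three conditions.

- **(M1)** $Q\succ0$, and the eigenvalues of $A$ have imaginary parts in $(-\pi,\pi)$. The function $\beta$ is measurable and smooth in $z$. It and each of its $z$-derivatives are bounded over $(z,u)$.
- **(M2)** $(Z,U)$ is independent of the Brownian motion $W$. The state $Z$ has an almost everywhere positive density and a finite second moment.
- **(M3)** We observe $(X,U,X^+)$, where $X=g(Z)$ and $X^+=g(Z^+)$ lie in a standard Borel space. The map $g$ is measurable, and a measurable decoder $s$ satisfies $s(g(z))=z$ almost everywhere.

The eigenvalue restriction excludes aliasing (Phillips, 1973). Boundedness of $\beta$ means that actuation is bounded. It excludes the response $Bu$ to unbounded Gaussian actions, so our results are consistent with the linear fiber of Anonymous (2027). The state density is automatically positive after one transition.

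Two models are *compatible* if they give the same law to $(X,U,X^+)$. All their ingredients, including $d$ and $g$, may differ.

A smooth function is *localized* if, for some $\epsilon>0$, it and each of its derivatives are $O(e^{-\epsilon|z|})$. A model is *asymptotically affine* if
$$b(z,u)=Az+c(u)+\phi(z,u),\qquad \phi(\cdot,u)\text{ localized for every }u. \tag{2}$$
Here $A,c,\phi$ and $Q$ are all unknown. On a bounded workspace, (2) restricts neither the shape of a smooth drift nor the form of its dependence on the action.

Let $\mu_u$ be the law of $Z$ given $U=u$, and call its support $\Gamma_u$ the *source set* of $u$. The affine hull of $\Gamma_u$ has dimension $\operatorname{rank}\operatorname{Cov}(Z\mid U=u)$. A *curve* is a continuous, piecewise $C^1$ path. It is *wide* if its affine hull has dimension at least $d-1$. "Almost every action" refers to the law of $U$, and $\rho(x,u;y)$ denotes the density of $Z^+$ given $(Z,U)=(x,u)$.

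## 4 State Representation Recovery

We first place compatible models in common coordinates. This step does not use (2).

**Theorem 1** (State recovery)**.** *Two compatible models have the same latent dimension, and $s'(X)=T(s(X))$ almost surely for an invertible affine map $T$. After aligning the second model by $T^{-1}$, we have $A'=A$, $Q'=Q$ and $g'=g$ almost everywhere. Moreover, for almost every action $u$,*
$$\rho'(x,u;\cdot)=\rho(x,u;\cdot)\qquad\text{for all }x\in\Gamma_u. \tag{3}$$

From distant starting states, the log transition density is linear in the next state up to a lower-order error. Its limits recover every linear state feature (Appendix B). From now on, compatible models are aligned.

## 5 Point Identification and Counterfactual Prediction

Under a deterministic controller, $\Gamma_u$ typically has Lebesgue measure zero. The next theorem shows that (3) nevertheless constrains the drift everywhere.

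**Theorem 2** (Rigidity from one curve)**.** *Fix an action, and let $b,b'$ satisfy* (M1) *with the same $Q$. Suppose $b'-b$ is a constant plus a localized field. If the two diffusions have the same time-one law from every point of a wide curve, then $b'=b$ on $\mathbb R^d$.*

Only the difference is required to settle at infinity. The drift $b$ can be nonreversible and can have, for example, a periodic nonlinearity.

The proof tilts the endpoint law by $e^{R\theta\cdot Z^+}$. As $R\to\infty$, the path leaves its source along a ray, and equality of the laws forces a ray integral of $Q^{-1}(b'-b)$ to vanish. This leaves only gradient differences, which the term of order $1/R$ removes (Appendices A, C and D).

Call an asymptotically affine model *identified* if every compatible asymptotically affine model satisfies $b'(\cdot,u)=b(\cdot,u)$ on all of $\mathbb R^d$, for almost every action.

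**Theorem 3** (Point identification and its threshold)**.**

1. *Two compatible asymptotically affine models satisfy $b'(\cdot,u)=b(\cdot,u)$ for almost every action whose source set contains a wide curve.*
2. *For every law of $(Z,U)$ satisfying* (M2)*, there are two compatible asymptotically affine models whose drifts differ under every action with $\operatorname{rank}\operatorname{Cov}(Z\mid U=u)\le d-2$.*
3. *Suppose that, for almost every action, any two points of $\Gamma_u$ are joined by a curve in $\Gamma_u$. Then all asymptotically affine models with this behavior law are identified if and only if*
$$\boxed{\operatorname{rank}\operatorname{Cov}(Z\mid U)\ge d-1\quad\text{almost surely}.} \tag{4}$$

If the drifts are continuous in $u$, identification extends to the whole support of $U$. It then determines the law of observed trajectories under any new controller that uses those actions, at whichever states it uses them.

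The obstruction in part 2 is a rotation around the source set. Rotations similarly obstruct identification from temporal snapshots (Guan et al., 2024).

## 6 Directed Exploration and Action Effect Estimation

Consider the behavior policy
$$U=\pi(Z)+E,\qquad E\sim\mathcal N(0,\Sigma)\text{ independent of }Z.$$
Let $S=\operatorname{range}\Sigma$ have dimension $r<p$. Put $q=p-r$ and $\bar\pi=P_{S^\perp}\pi$, viewed as a map into $\mathbb R^q$. Deterministic controllers correspond to $\Sigma=0$.

**Corollary 4** (Controllers that need no probes)**.** *Every asymptotically affine model is identified in each of the following cases.*

1. *$q=1$, $\pi$ is $C^1$, and $\nabla\bar\pi\neq0$ almost everywhere.*
2. *$q<d$ and $\pi(z)=W_2\tanh(W_1z+w_0)$ has at least $d$ hidden units, with weights outside a Lebesgue null set. In this case almost every source set contains a curve lying in no hyperplane.*

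*If $\pi$ is linear and $\bar\pi$ has rank $q\ge2$, some asymptotically affine model is not identified.*

An independent Gaussian probe along a new direction lowers $q$ by one. Hence $\max\{0,q-d+1\}$ directions suffice for almost every such network. A linear controller with $\bar\pi$ of rank $q$ needs exactly $q-1$. Curvature of the controller's level sets can thus replace random excitation.

The uniqueness proof uses far tails, so one might expect only logarithmic statistical rates. The next result gives conditions for a much faster rate.

Suppose that states are observed, $U$ is bounded, and $b=b_0+\phi$, where $(b_0,Q)$ is known and satisfies (M1). Fix a closed ball $\mathcal B$ and finite numbers $M_0,M_1,\dots$. Assume that $\phi$ belongs to the class $\mathcal K$ of smooth functions that vanish for $z\notin\mathcal B$ and whose $k$th derivatives in $(z,u)$ are bounded by $M_k$. For $\phi'\in\mathcal K$, define
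$$\Delta_u(\phi')=\int\|\rho'(x,u;\cdot)-\rho(x,u;\cdot)\|_{L^1}\,\mu_u(dx).$$
Call $u$ *regular* if $\Gamma_u$ contains a wide curve and, for each $y\in\mathcal B$,
$$\{\nabla_y\log\rho(x,u;y):x\in\Gamma_u\}\ \text{ lies in no affine hyperplane}. \tag{5}$$

**Theorem 5** (Stability and estimation)**.** *Assume the setting just described.*

1. *For each regular $u$ and $\kappa\in(0,1)$ there is a finite $C$, depending on $u$, $\kappa$, $\mathcal K$ and the true model, such that*
$$\sup_z|\phi'(z,u)-\phi(z,u)|\le C\,\Delta_u(\phi')^\kappa\qquad\text{for all }\phi'\in\mathcal K. \tag{6}$$
2. *Let $\widehat\phi$ maximize the likelihood of $n$ independent transitions over a minimal $n^{-1/2}$-net of $\mathcal K$, in the supremum norm over states and a cube containing the actions. Let $U$ be a fresh action and $\mathcal U_*$ a measurable set of regular actions. For every $\varepsilon>0$,*
$$\mathbf 1\{U\in\mathcal U_*\}\,\sup_z|\widehat\phi(z,U)-\phi(z,U)|=O_P(n^{-1/2+\varepsilon}). \tag{7}$$
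3. *If $\Gamma_u$ contains a curve lying in no hyperplane, then $u$ is regular for all sufficiently short holds. Here a hold of length $\tau$ replaces $(b,Q)$ by $(\tau b,\tau Q)$, with the behavior law fixed.*

The error in (7) is measured at all states, although the data may pair each action only with states on one curve.

## 7 Conclusion

For asymptotically affine latent diffusions with held actions, independent action variation is unnecessary for identification. A wide curve of states sharing an action determines that action's effect everywhere, and generic tanh controllers with enough hidden units and fewer actions than states supply such curves.

The results require constant nondegenerate noise and concern actions that the controller uses somewhere. They do not settle finite source sets of affine dimension at least $d-1$, or unknown nonlinearities that persist at infinity. The rate assumes observed states, its constant is not explicit, and we make no claim of computational efficiency.

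## A Tilted transitions

Fix an action and omit it from the notation. Write $\mathbb P_x$ for the path law from $x$, $P_t$ for the semigroup and $\rho_t(x,y)$ for its density. Put
$$N=Q^{1/2}W,\qquad L=\tfrac12\operatorname{tr}(Q\nabla^2)+b\cdot\nabla,\qquad Q_t=\int_0^te^{A\sigma}Qe^{A^\top\sigma}d\sigma.$$
For a probability law $\Pi$, we write $\Pi[\cdot]$ for its expectation. We use three standard facts.

- **(F1)** For $t>0$, $\rho_t$ is positive, smooth, and solves $\partial_t\rho=L_y^*\rho$. On compact subsets of $\{t>0\}\times\mathbb R^{2d}$, its derivatives are bounded in terms of $A$, $Q$ and the bounds on $\beta$ and its derivatives (Kusuoka & Stroock, 1985; Aronson, 1968).
- **(F2)** Let $dY=a(t,Y)dt+\sigma_tdW$ and $Y_0=0$, with $a$ bounded and measurable, and with $\sigma_t,\sigma_t^{-1}$ deterministic and bounded. On the unit ball, the density of $Y_1$ lies between positive constants that depend only on $d$ and these bounds (Aronson, 1968).
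- **(F3)** The operator $P_t^*f(y)=\int f(z)\rho_t(z,y)dz$ satisfies $\|P_t^*f\|_{C^k}\le C_kt^{-1/2}\|f\|_{C^{k-1}}$ for $k\ge1$ and $0<t\le1$, with constants as in (F1).

For (F3), note that $P_t^*$ is the Feynman–Kac semigroup with drift $-b$ and potential $-\operatorname{div}b$. Apply the gradient formula of Elworthy & Li (1994) and differentiate it $k-1$ times. All derivatives of the flow are bounded deterministically because the noise is additive.

If $b'=b+w$ has the same $Q$, differentiating $P_\sigma P'_{t-\sigma}f$ in $\sigma$ gives Duhamel's formula
$$P'_tf-P_tf=\int_0^tP_\sigma(w\cdot\nabla P'_{t-\sigma}f)\,d\sigma,\qquad f\in C_c^\infty. \tag{8}$$

**Lemma 6** (Sublinear score errors)**.** *For each $\epsilon>0$ there is $C_\epsilon$ such that, for all $x,y,\xi$ and $T\in[0,1]$,*
$$\big|\nabla_x\log\mathbb E_xe^{\xi\cdot Z_T}-e^{A^\top T}\xi\big|\le\epsilon|\xi|+C_\epsilon, \tag{9}$$
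$$\big|\nabla_y\log\rho_1(x,y)+Q_1^{-1}(y-e^Ax)\big|\le\epsilon|y-e^Ax|+C_\epsilon. \tag{10}$$
*The constant depends only on $\epsilon$, $d$ and upper bounds for $\|A\|$, $\|Q^{\pm1}\|$ and $\|\beta\|_{C^1}$.*

*Proof.* Put $\eta_t=e^{A^\top(T-t)}\xi$. Let $\widetilde{\mathbb P}$ be the Girsanov law under which $\widetilde N_t=N_t-\int_0^tQ\eta_\sigma d\sigma$ is a Brownian motion with covariance $Q$. Let $\Pi$ be $\mathbb P_x$ weighted by $e^{\xi\cdot Z_T}$ and normalized. Since $d(\eta_t\cdot Z_t)=\eta_t\cdot\beta(Z_t)dt+\eta_t\cdot dN_t$, the density $d\Pi/d\widetilde{\mathbb P}$ is proportional to $\exp\int_0^T\eta_t\cdot\beta(Z_t)dt$. Hence
$$e^{-C|\xi|}\le d\Pi/d\widetilde{\mathbb P}\le e^{C|\xi|}. \tag{11}$$

For a deterministic Lipschitz path $k$, apply Girsanov's theorem to $Z+ak$ and differentiate at $a=0$. For $f\in C_c^\infty$ or $f(z)=e^{\xi\cdot z}$, this gives
$$k_0\cdot\nabla_x\mathbb E_xf(Z_T)=\mathbb E_x[k_T\cdot\nabla f(Z_T)]-\mathbb E_x[f(Z_T)H], \tag{12}$$
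where
$$H=\int_0^Tv_t\cdot Q^{-1}dN_t,\qquad v_t=\dot k_t-Db(Z_t)k_t.$$

Fix $\delta\in(0,1)$ and a unit vector $h$, and suppose $T\ge\delta$. Take $k_t=\chi_te^{A(t-T)}h$, where $\chi_t$ is either $(1-t/\delta)_+$ or $(1-(T-t)/\delta)_+$. Then $v_t=\dot\chi_te^{A(t-T)}h-D\beta(Z_t)k_t$. Substituting $dN=Q\eta\,dt+d\widetilde N$ yields
$$H=(\chi_T-\chi_0)\,h\cdot\xi+O(\delta|\xi|)+\widetilde H,\qquad \widetilde H=\int_0^Tv_t\cdot Q^{-1}d\widetilde N_t. \tag{13}$$
The $O$-term is bounded deterministically, and $\widetilde H$ has quadratic variation at most $C/\delta$.

*Proof of (9).* Jensen's inequality and (11) give
$$\pm\Pi[\widetilde H]\le\delta\log\Pi[e^{\pm\widetilde H/\delta}]\le C\delta|\xi|+C_\delta.$$
Use the first choice of $\chi$ and $f=e^{\xi\cdot z}$ in (12). By (13), the left side of (9) is at most $C\delta|\xi|+C_\delta$. If $T<\delta$, the same bound follows from the pathwise estimate $\partial_xZ_T=I_d+O(\delta)$. Now choose $\delta$ small.

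*Proof of (10).* Take $T=1$ and the second choice of $\chi$. Equation (12) gives
$$h\cdot\nabla_y\log\rho_1(x,y)=-\mathbb E_x[H\mid Z_1=y].$$
Fix $y_0$ and set $\xi=Q_1^{-1}(y_0-e^Ax)$. The laws $\mathbb P_x$ and $\Pi$ agree conditionally on $Z_1$. Conditional Jensen and (11) therefore give
$$\pm\mathbb E_x[\widetilde H\mid Z_1=y]\le2C\delta|\xi|+\delta\log\widetilde{\mathbb E}[e^{\pm\widetilde H/\delta}\mid Z_1=y].$$

By Girsanov's theorem, the last conditional expectation is at most $C_\delta\widetilde\rho_\pm(y)/\widetilde\rho(y)$. Here $\widetilde\rho$ is the density of $Z_1$ under $\widetilde{\mathbb P}$, and $\widetilde\rho_\pm$ is its density after adding the drift $\pm v_t/\delta$, a bounded function of $(t,Z_t)$. Under each of these three laws,
$$Y_t=e^{A(1-t)}\big(Z_t-e^{At}x-Q_t\eta_t\big)$$
satisfies (F2) with bounds independent of $x$ and $\xi$. Since $Y_1=Z_1-y_0$, the density ratio is at most $C_\delta$ for $|y-y_0|\le1$.

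Thus $|\nabla_y\log\rho_1(x,y)+\xi|\le C\delta|\xi|+C_\delta$ for almost every such $y$. By continuity it holds at $y_0$, and (10) follows. □

For a bounded vector field $\alpha$, define the path functional
$$\Lambda(\alpha)=\int_0^1\alpha(Z_t)\cdot\big(dZ_t-b(Z_t)dt\big).$$

**Lemma 7** (Ray limits)**.** *Fix $x$ and $v\ne0$, and put $\theta=e^{-A^\top}Q^{-1}v$. Let $\Pi_R$ be $\mathbb P_x$ weighted by $e^{R\theta\cdot Z_1}$ and normalized. For localized $f$ and $\alpha$, the following limits hold in $\Pi_R$-probability as $R\to\infty$:*
$$R\int_0^1f(Z_t)dt\to\int_0^\infty f(x+tv)dt,\qquad Rf(Z_1)\to0,\qquad \Lambda(\alpha)\to\int_0^\infty\alpha(x+tv)\cdot v\,dt.$$
*Every exponential moment of these three variables is bounded uniformly in large $R$. For a constant vector $c$,*
$$\Pi_R[\Lambda(Q^{-1}c)]=R\,\theta\cdot\int_0^1e^{At}c\,dt+o(R). \tag{14}$$

*Proof.* The law $\Pi_R$ is the Doob transform by $(t,z)\mapsto\mathbb E_ze^{R\theta\cdot Z_{1-t}}$. By (9), under $\Pi_R$ we have
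$$dZ_t=b(Z_t)dt+R\big(Qe^{A^\top(1-t)}\theta+o(1)\big)dt+dN_t^R, \tag{15}$$
where $o(1)$ is uniform in time and state, and $N^R$ is a Brownian motion with covariance $Q$. Variation of constants gives
$$Z_t=e^{At}x+RQ_te^{A^\top(1-t)}\theta+t\,o(R)+G_t,\qquad G_t=\int_0^te^{A(t-\sigma)}dN^R_\sigma.$$

The law of $G$ does not depend on $R$, and $G^*=\sup_t|G_t|$ has Gaussian tails. Therefore $Z_{t/R}\to x+tv$ in probability, uniformly for $t$ in bounded intervals. Since $Q_t/t$ is uniformly positive definite, there is also $a>0$ such that, for large $R$,
$$|Z_t|\ge aRt-C-G^*,\qquad 0\le t\le1.$$
It follows that $|f(Z_{t/R})|\le Ce^{-\epsilon(at-C-G^*)_+}$ for $t\le R$. This envelope proves the first two limits and bounds both variables by $C(1+G^*)$.

Insert (15) into $\Lambda(\alpha)$. The finite variation part has the stated limit and the same bound. The martingale part has quadratic variation bounded by a constant and tending to zero in probability. It therefore tends to zero and has bounded exponential moments. Finally, inserting (15) into $\Lambda(Q^{-1}c)$ and taking expectations gives (14). □

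## B Representation recovery

*Proof of Theorem 1.* Let $\Theta=Q_1^{-1}e^A$, which is invertible. Integrating (10) from $0$ to $y$ shows that, for every $\epsilon>0$ and uniformly in $u$,
$$\big|\log\rho(x,u;y)-\log\rho(x,u;0)-y\cdot\Theta x\big|\le\epsilon|x|+C_{\epsilon,y}. \tag{16}$$

Let $m>0$ be the density of $Z^+$. Given $(X,U)$, the observation $X^+$ has density
$$\omega\mapsto\rho(s(X),U;s(\omega))/m(s(\omega)) \tag{17}$$
with respect to its marginal law. For almost every $(X,U)$, compatible models give the same function (17), up to a null set of $\omega$.

Fix a unit vector $\theta$ in the second latent space. Since $s'(X)$ has a positive density, we can choose values $(X_j,U_j)$ at which this agreement holds and $|\Theta's'(X_j)-j\theta|\le1$. Put
$$a_j=\Theta s(X_j),\qquad a_j'=\Theta's'(X_j),\qquad R_j=|a_j|+|a_j'|.$$
Along a subsequence, $(a_j,a'_j)/R_j\to(a,a')$ with $|a|+|a'|=1$. Take logarithms in (17), subtract the values at two observations, and divide by $R_j$. By (16),
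$$a\cdot\big(s(\omega)-s(\omega_0)\big)=a'\cdot\big(s'(\omega)-s'(\omega_0)\big)$$
for almost all $\omega,\omega_0$.

If $a'=0$, a nonzero linear function of $Z^+$ would be constant, which is impossible. Thus $a'$ is a positive multiple of $\theta$, and $\theta\cdot s'$ is an affine function of $s$. Letting $\theta$ run over a basis gives $s'=T\circ s$ with $T$ affine. By symmetry, $s$ is also affine in $s'$. Both states have densities, so $T$ is invertible. The laws of $X$ and $X^+$ have the same null sets, so the relation holds for both observations.

Conditions (M1)–(M3) and (2) are invariant under affine changes of coordinates. After alignment, the two models give the same law to $(Z,U,Z^+)$. The identities $X=g(s(X))=g'(s(X))$ give $g=g'$ almost everywhere. For almost every action, the transition laws agree at $\mu_u$-almost every $x$. Continuity in $x$ gives (3).

Now compare (10) for the two models. Sending $y$ to infinity gives $Q_1=Q_1'$. Taking $y=0$ and letting $x$ range over a dense set gives $e^A=e^{A'}$. By (M1), both $A$ and $A'$ are the principal logarithm of this matrix.

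The linear map $Q\mapsto Q_1$ has eigenvalues $\int_0^1e^{(\lambda_i+\lambda_j)t}dt$, where the $\lambda_i$ are the eigenvalues of $A$. These are nonzero because $|\operatorname{Im}(\lambda_i+\lambda_j)|<2\pi$. Hence $Q=Q'$. □

## C Ray integrals with sources on a curve

**Lemma 8** (Uniqueness from a wide curve)**.** *Let $\gamma$ be a wide curve.*

1. *If $V$ is localized and $\int_0^\infty V(x+tv)dt=0$ for all $x\in\gamma$ and $v\ne0$, then $V=0$.*
2. *If $\alpha$ is localized and $\int_0^\infty\alpha(x+tv)\cdot v\,dt=0$ for all $x\in\gamma$ and $v\neq0$, then $\alpha=\nabla\psi$ for a localized $\psi$ that vanishes on $\gamma$.*

*Proof.* Write $\hat f(k)=\int e^{-ik\cdot y}f(y)dy$. Localized functions have real analytic Schwartz transforms. We begin with two observations.

*A Fourier identity.* Let $j\in\{0,1\}$ and let $f$ be Schwartz, with $f(0)=0$ if $j=0$. Suppose $\int_0^\infty f(tv)t^{j-1}dt=0$ for all $v\ne0$. Define
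$$\chi(v)=\int_0^1f(tv)t^{j-1}dt.$$
This function is smooth. For $v\neq0$ it equals $-\int_1^\infty f(tv)t^{j-1}dt$, so it is Schwartz. Also $f=(j+v\cdot\nabla)\chi$, so
$$\lambda^{d-1-j}\hat f(\lambda n)=-\partial_\lambda\big(\lambda^{d-j}\hat\chi(\lambda n)\big).$$
Since $d\ge2$, integration gives
$$\int_0^\infty\lambda^{d-1-j}\hat f(\lambda n)\,d\lambda=0\qquad(n\ne0). \tag{18}$$

*Continuation.* If $h$ is integrable, then $\sigma\mapsto\int_0^\infty e^{i\lambda\sigma}h(\lambda)d\lambda$ is holomorphic in the upper half-plane and continuous up to the real line. If it vanishes on a real interval, Schwarz reflection makes it identically zero, and so $h=0$.

*Part 1.* Apply (18) with $j=1$ to $f(v)=V(x+v)$. This gives
$$\int_0^\infty e^{i\lambda n\cdot x}\lambda^{d-2}\hat V(\lambda n)\,d\lambda=0\qquad(x\in\gamma).$$
The curve is nonconstant, so for a dense set of $n$ the values $n\cdot x$ fill an interval. Continuation gives $\hat V=0$ on a dense set of rays. Hence $V=0$.

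*Part 2.* Translate so that the affine hull of $\gamma$ is a linear subspace $\mathcal H$, of dimension $\ell\in\{d-1,d\}$. Apply (18) with $j=0$ to $f(v)=\alpha(x+v)\cdot v$. We obtain
$$F_0(n,n\cdot x)=x\cdot F(n,n\cdot x)\qquad(x\in\gamma), \tag{19}$$
where
$$F(n,\sigma)=\int_0^\infty e^{i\lambda\sigma}\lambda^{d-1}\hat\alpha(\lambda n)d\lambda,\qquad F_0(n,\sigma)=i\int_0^\infty e^{i\lambda\sigma}\lambda^{d-1}(\operatorname{div}\hat\alpha)(\lambda n)d\lambda.$$

We next find an open family of hyperplanes that each meet $\gamma$ in $\ell$ affinely independent points. The tangents of $\gamma$ span $\mathcal H$. Choose an open box of parameters $(t_1,\dots,t_\ell)$ on which the tangents $\dot\gamma(t_i)$ are continuous and linearly independent. On that box define
$$D_i=\det\nolimits_{\mathcal H}\big(\dot\gamma(t_i),\ (\gamma(t_j)-\gamma(t_i))_{j\ne i}\big).$$
Differentiating $D_i$ once in each $t_j$ with $j\ne i$ gives $\pm\det_{\mathcal H}(\dot\gamma(t_1),\dots,\dot\gamma(t_\ell))\ne0$. So each set $\{D_i\ne0\}$ is open and dense in the box, and some parameter tuple lies in all of them.

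For that tuple, the points $\gamma(t_i)$ affinely span a hyperplane of $\mathcal H$, and $\gamma$ crosses it transversally at each of them. These crossings persist under small changes of the hyperplane.

Write $n_{\mathcal H}$ for the orthogonal projection of $n$ onto $\mathcal H$. We have found a nonempty open set $O\times I$ of pairs $(n,\sigma)$, with $n_{\mathcal H}\ne0$, for which points of $\gamma$ affinely span $\{x\in\mathcal H:n\cdot x=\sigma\}$. By (19), the affine function $x\mapsto F_0(n,\sigma)-x\cdot F(n,\sigma)$ vanishes on this set. Therefore, on $O\times I$,
$$e\cdot F=0\quad(e\in\mathcal H\cap n^\perp),\qquad F_0=\sigma\,\frac{n_{\mathcal H}}{|n_{\mathcal H}|^2}\cdot F. \tag{20}$$

Let $\mathcal C=\{\lambda n:\lambda>0,\ n\in O\}$, and put $\varphi(k)=k_{\mathcal H}\cdot\hat\alpha(k)/|k_{\mathcal H}|^2$. Continuation in the first identity of (20) gives
$$\hat\alpha_{\mathcal H}(k)=k_{\mathcal H}\,\varphi(k)\qquad(k\in\mathcal C).$$
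If $\ell=d$, this says $\hat\alpha=k\varphi$ on $\mathcal C$.

If $\ell=d-1$, choose coordinates with $\mathcal H=e_d^\perp$. Then $\hat\alpha=k\varphi+\zeta e_d$ on $\mathcal C$, where $\zeta=\hat\alpha_d-k_d\varphi$. Integration by parts turns the right side of the second identity in (20) into
$$\sigma\int_0^\infty e^{i\lambda\sigma}\lambda^d\varphi(\lambda n)d\lambda=i\int_0^\infty e^{i\lambda\sigma}\partial_\lambda\big(\lambda^d\varphi(\lambda n)\big)d\lambda.$$
Continuation now gives $\operatorname{div}\hat\alpha=(d+k\cdot\nabla)\varphi=\operatorname{div}(k\varphi)$ on $\mathcal C$. Thus $\partial_{k_d}\zeta=0$ there. On each line $k+\mathbb Re_d$ with $k\in\mathcal C$, the function $\zeta$ is analytic, constant on an interval, and tends to zero at infinity. It is therefore zero.

In both cases $k_i\hat\alpha_j-k_j\hat\alpha_i$ vanishes on $\mathcal C$, and hence everywhere by analyticity. So $\alpha$ is closed, and $\alpha=\nabla\psi$. Since $d\ge2$ and $\alpha$ decays exponentially, $\psi$ has a single limit at infinity. Normalizing that limit to zero makes $\psi$ localized. The ray integral from $x$ equals $-\psi(x)$, so $\psi$ vanishes on $\gamma$. □

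## D Identification of the drift

*Proof of Theorem 2.* Write $w=b'-b=c+Q\alpha$, with $c$ constant and $\alpha$ localized. For $x$ on the curve, the likelihood ratio of the two path laws is
$$M=\exp\Big(\Lambda(Q^{-1}w)-\tfrac12\int_0^1(w\cdot Q^{-1}w)(Z_t)\,dt\Big).$$
Equality of the endpoint laws means $\mathbb E_x[M\mid Z_1]=1$. The weight defining $\Pi_R$ depends only on $Z_1$, so
$$\Pi_R[M]=1\qquad\text{for all }R\text{ and }v\ne0. \tag{21}$$

*The constant.* Jensen's inequality and Lemma 7 give
$$0\ge\Pi_R[\log M]=R\,\theta\cdot\int_0^1e^{At}c\,dt+o(R)$$
for every $\theta\neq0$. The matrix $\int_0^1e^{At}dt$ is invertible by (M1), so $c=0$.

*The leading term.* By Lemma 7, $M$ is uniformly integrable under $\Pi_R$ and converges in probability to $\exp\int_0^\infty\alpha(x+tv)\cdot v\,dt$. By (21), this ray integral is zero for all $x$ on the curve and $v\neq0$. Lemma 8 gives $\alpha=\nabla\psi$, with $\psi$ localized and zero on the curve.

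*The next term.* Itô's formula now gives
$$\log M=\psi(Z_1)-\int_0^1V(Z_t)dt,\qquad V=L\psi+\tfrac12\nabla\psi\cdot Q\nabla\psi.$$
The function $V$ is localized, since $b$ grows at most linearly. The variable $\log M$ is bounded, so $|M-1-\log M|\le C(\log M)^2$. Lemma 7 gives $\Pi_R[(\log M)^2]=O(R^{-2})$. Therefore
$$0=R\,\Pi_R[M-1]\longrightarrow-\int_0^\infty V(x+tv)\,dt.$$

Lemma 8 gives $V=0$. Thus $Le^\psi=e^\psi V=0$, while $e^\psi\to1$ at infinity. The maximum principle on large balls gives $\psi=0$. □

The stability proof needs the linearized statement as well.

**Lemma 9** (Linearized uniqueness)**.** *If $\alpha$ is localized and $\mathbb E_x[\Lambda(\alpha)\mid Z_1]=0$ for every $x$ on a wide curve, then $\alpha=0$.*

*Proof.* We have $\Pi_R[\Lambda(\alpha)]=0$. Lemmas 7 and 8 give $\alpha=\nabla\psi$, with $\psi$ localized and zero on the curve. Then $\Lambda(\alpha)=\psi(Z_1)-\int_0^1L\psi(Z_t)dt$. Multiplying by $R$ and using both lemmas again gives $L\psi=0$. The maximum principle gives $\psi=0$. □

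*Proof of Theorem 3.* By Theorem 1, aligned models share $A$ and $Q$ and satisfy (3). By (2), their drifts under each action differ by a constant plus a localized field. Theorem 2 proves part 1.

For part 2, take $Q=I_d$, $b=0$, and the same observation map in both models. For each action with conditional covariance of rank at most $d-2$, let $z_u=\mathbb E[Z\mid U=u]$. Choose orthonormal vectors $e_1,e_2$ in the kernel of that covariance. Gram–Schmidt applied to the kernel projector makes this choice measurable. Put
$$J_u=e_1e_2^\top-e_2e_1^\top,\qquad b'(z,u)=e^{-|z-z_u|^2}J_u(z-z_u),$$
and set $b'=0$ under all other actions. This defines an asymptotically affine model.

For $x\in\Gamma_u$ we have $J_u(x-z_u)=0$, so $b'(y,u)\cdot(y-x)=0$ for all $y$. Also $\operatorname{div}b'=0$. The heat kernel from $x$ therefore satisfies $\operatorname{div}_y(b'\rho_t(x,\cdot))=0$ for every $t>0$. By (8), the two transition laws from $x$ coincide.

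Under the hypothesis of part 3, we can join points that affinely span $\Gamma_u$. This produces a curve in $\Gamma_u$ with the same affine hull, and the equivalence follows from parts 1 and 2. □

## E Source sets of controllers

*Proof of Corollary 4.* Suppose first that $\pi$ is $C^1$ and $D\bar\pi$ has rank $q$ almost everywhere. Call points of rank $q$ *nonsingular*. The map $\Phi(z,e)=\pi(z)+e$ on $\mathbb R^d\times S$ is a submersion whenever $z$ is nonsingular. In particular, $U$ has a density.

Let $O$ be a rational open ball of nonsingular points, and put
$$\mathcal N_O=\{u\in\Phi(O\times S):\mu_u(O)=0\}.$$
Then $\mathbb P(Z\in O,\ U\in\mathcal N_O)=0$. Since $(Z,E)$ has a positive density on $\mathbb R^d\times S$, the set $(O\times S)\cap\Phi^{-1}(\mathcal N_O)$ is null. Fubini's theorem, in local coordinates where $\Phi$ is a projection, shows that $\mathcal N_O$ is null.

There are countably many such balls. Hence, almost surely, $\Gamma_U$ contains every nonsingular point of the level set of $\bar\pi$ through $Z$.

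In case 1, this level set is a $C^1$ hypersurface near $Z$. A connected patch contains $d$ affinely independent points, and so it contains a wide curve.

In case 2, fix a $(d-1)\times d$ matrix $C$ whose kernel is spanned by $(1,\dots,1)$, and put $f_j(z)=(C\tanh z)_j$. Let $\mathsf X$ be the generalized cross product of
$$\nabla\bar\pi_1,\dots,\nabla\bar\pi_q,\ \nabla f_{q+1},\dots,\nabla f_{d-1}.$$
This vector field is tangent to the level sets of $\bar\pi$ and is nonzero only at nonsingular points. Let $\mathcal W=\det(\dot z,\ddot z,\dots,z^{(d)})$, with derivatives taken along $\dot z=\mathsf X(z)$. It is a real analytic function of the point and the network weights.

Some choice of weights gives $\bar\pi=(f_1,\dots,f_q)$. For that choice, the integral curves are reparametrizations of $z_i(t)=\operatorname{artanh}(h_i+t)$. When the $h_i\in(-1,1)$ are distinct, the derivatives $1/(1-(h_i+t)^2)$ have distinct poles and are linearly independent. Linearly independent analytic functions have a Wronskian that is not identically zero, so $\mathcal W\not\equiv0$.

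Consequently, for almost all weights, $\mathcal W(z)\ne0$ at almost every $z$. The integral curve through such a point consists of nonsingular points of one level set and lies in no hyperplane. Theorem 3(1) now proves both cases.

Finally, if $\bar\pi$ is linear of rank $q\ge2$, almost every source set lies in an affine subspace of codimension $q$. Theorem 3(2) applies. □

## F Stability and finite sample recovery

*Proof of Theorem 5(1).* Fix a regular action. Condition (5) is open in $y$ and $\mathcal B$ is compact, so finitely many sources witness it for all $y\in\mathcal B$. Let $\nu$ be the normalized restriction of $\mu_u$ to an open ball containing these sources and a wide curve in $\Gamma_u$. With $\mathsf s_x=\nabla_y\log\rho_1(x,\cdot)$, the matrix
$$\mathcal I(y)=\operatorname{Cov}_{x\sim\nu}\big(\mathsf s_x(y)\big)$$
is smooth and positive definite on $\mathcal B$.

Put $w=\phi'(\cdot,u)-\phi(\cdot,u)$ and $D_t=\rho'_t(x,\cdot)-\rho_t(x,\cdot)$. Write
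$$\Delta(w)=\int\|D_1\|_{L^1}\,d\nu\le C\Delta_u(\phi').$$
Constants below are uniform in $\phi'\in\mathcal K$ and $x\in\operatorname{supp}\nu$.

*Solving for $w$.* Subtracting the two forward equations at time one gives
$$\operatorname{div}w+w\cdot\mathsf s_x=(L'^*D_1-\partial_tD_1)/\rho_1.$$
Multiply by $\mathsf s_x-\int\mathsf s_{x'}\,\nu(dx')$ and integrate over $x$. The divergence drops out, and the left side becomes $\mathcal Iw$. Thus, for $k\ge1$,
$$\|w\|_{C^k}\le C_k\int\big(\|D_1\|_{C^{k+2}(\mathcal B)}+\|\partial_tD_1\|_{C^k(\mathcal B)}\big)\,d\nu. \tag{22}$$

*The time derivative.* For $\epsilon\in(0,1/2)$ and $t$ near one, split (8) as
$$D_t=-\int_0^\epsilon P'^*_\sigma\operatorname{div}(w\rho_{t-\sigma})\,d\sigma+\int_0^{t-\epsilon}\!\!\int\rho_\sigma(x,z)\,w(z)\cdot\nabla_z\rho'_{t-\sigma}(z,\cdot)\,dz\,d\sigma.$$
Differentiate at $t=1$, and use (F1) and (F3) for the first term. In the second term, $\rho_\sigma$ is a probability density, $w$ is supported in $\mathcal B$, and $t-\sigma\ge\epsilon$, so (F1) applies. We obtain
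$$\|\partial_tD_1\|_{C^k(\mathcal B)}\le C_k\sqrt\epsilon\,\|w\|_{C^k}+C_{k,\epsilon}\|w\|_\infty.$$
For small $\epsilon$, the first term is absorbed into the left side of (22).

All derivatives of $D_1$ are uniformly bounded on $\mathcal B$. Gagliardo–Nirenberg interpolation therefore gives $\|D_1\|_{C^{k+2}(\mathcal B)}\le C_{k,\kappa}\|D_1\|_{L^1}^\kappa$. With Jensen's inequality, we conclude that
$$\|w\|_{C^k}\le C_{k,\kappa}\big(\Delta(w)^\kappa+\|w\|_\infty\big)\qquad\text{for every }k. \tag{23}$$

*Removing the last term.* Suppose (6) fails. Then there is a sequence with $\|w_j\|_\infty>j\,\Delta(w_j)^\kappa$, and so $\Delta(w_j)\to0$. A subsequence converges in $C^\infty$ to a field $w_\infty$ supported in $\mathcal B$. By Girsanov's theorem and Pinsker's inequality, $\Delta$ is continuous in the supremum norm. Thus $\Delta(w_\infty)=0$, and continuity in $x$ together with Theorem 2 gives $w_\infty=0$.

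By (23), the fields $w_j/\|w_j\|_\infty$ are bounded in every $C^k$. A further subsequence converges to a smooth field $\bar w$ supported in $\mathcal B$, with $\|\bar w\|_\infty=1$. The likelihood ratios satisfy
$$(M_j-1)/\|w_j\|_\infty\to\Lambda(Q^{-1}\bar w)$$
in $L^1(\mathbb P_x)$, uniformly in $x$. Since $\|D_1\|_{L^1}=\mathbb E_x\big|\mathbb E_x[M-1\mid Z_1]\big|$, it follows that
$$\int\mathbb E_x\big|\mathbb E_x[\Lambda(Q^{-1}\bar w)\mid Z_1]\big|\,\nu(dx)=\lim_j\frac{\Delta(w_j)}{\|w_j\|_\infty}=0.$$

For $f\in C_c^\infty$, the expectation $\mathbb E_x[f(Z_1)\Lambda(Q^{-1}\bar w)]$ is continuous in $x$. It therefore vanishes on all of $\operatorname{supp}\nu$, which contains the wide curve. Lemma 9 gives $\bar w=0$, a contradiction. □

*Proof of Theorem 5(2).* A bounded subset of $C^k$ on a cube in $\mathbb R^{d+p}$ has $\delta$-entropy $O(\delta^{-(d+p)/k})$ (Kolmogorov & Tikhomirov, 1959). Since $k$ is arbitrary, the size $m_n$ of the net satisfies $\log m_n=O(n^a)$ for every $a>0$.

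For a net element $\phi_j$, let $\mathcal L_j$ be its log likelihood ratio against the true model, and put $h_j^2=1-\mathbb E\sqrt{\rho^{(j)}/\rho}$. Then $\mathbb Ee^{\mathcal L_j/2}\le e^{-nh_j^2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$nh_j^2\le\log(m_n/\delta)-\mathcal L_j/2\qquad\text{for all }j.$$

Some net element $\phi_{j_*}$ is within $n^{-1/2}$ of $\phi$. By Girsanov's theorem, the Kullback–Leibler divergence from the true $n$-sample law to its law is $O(1)$. Since $\mathbb E(\mathcal L_{j_*})_+\le\mathbb Ee^{\mathcal L_{j_*}}=1$, we get $\mathcal L_{j_*}=O_P(1)$. The maximizer has $\mathcal L_{\hat j}\ge\mathcal L_{j_*}$, so $h_{\hat j}^2=O_P(n^{a-1})$.

For a fresh action, $\mathbb E_U\Delta_U(\widehat\phi)\le2\sqrt2\,h_{\hat j}$. Hence $\Delta_U(\widehat\phi)=O_P(n^{(a-1)/2})$. The least constant in (6) over the countable union of the nets is measurable in $u$ and finite on $\mathcal U_*$. It is therefore $O_P(1)$ on that event. Taking $a$ small and $\kappa$ close to one proves (7). □

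*Proof of Theorem 5(3).* Let $\rho^\tau$ be the transition density for a hold $\tau\le1$. Dividing the state by $\sqrt\tau$ gives a unit-hold model with linear part $\tau A$, noise covariance $Q$ and nonlinearity $\sqrt\tau\,\beta(\sqrt\tau\,\cdot)$. The constants in (10) are uniform over these models. Undoing the scaling gives
$$\tau\nabla_y\log\rho^\tau(x,u;y)\longrightarrow Q^{-1}(x-y)\qquad(\tau\to0),$$
uniformly on compact sets.

Choose $d+1$ affinely independent points of $\Gamma_u$. For small $\tau$, their scores are affinely independent at every $y\in\mathcal B$. This is (5). □
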